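# VNF Provisioning with Per-Function Installation Fees: A Tight Θ(log N / log log N) Worst-Case Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—The POLAR algorithm of Zhang, Wu, Li and Lau leases short-term and long-term virtual machines (VMs) to run virtual network functions (VNFs), with a stated competitive ratio of 3 for its purchases. Their model puts every compatible VNF in every VM image and charges a flat deployment fee. We show that no constant ratio is possible once images may be chosen freely and each installed VNF incurs a common fee. Let $N$ be the number of VNFs that share a VM type. For a suitable fee and sufficiently long reservations, every online algorithm, even a randomized one, has ratio at least $(1-o(1))\ln N/\ln\ln N$. We give a deterministic algorithm with ratio $O(\ln N/\ln\ln N)$ for all integer demands, prices and durations. More precisely, if a full image costs at most $\kappa$ times the cheapest VM, the optimal ratio in the worst case over prices and durations is $\Theta(\min\{1+\kappa,\ \ln N/\ln\ln N\})$, with or without randomization.

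## I. INTRODUCTION

A Network Function Virtualization provider rents VMs from a cloud and runs VNFs on them. A lease usually outlasts the demand that prompted it, so the provider gains by running different VNFs on the same VM at different times.

Zhang, Wu, Li and Lau [1] build this reuse into their brokerage model. A VM runs one VNF per time slot, its image contains every VNF it can host, and copying the image costs a flat fee. All demands for a VM type then collapse into one number per slot. For the resulting purchase problem they state a competitive ratio of 3 [1, Theorem 2], independent of the number $N$ of VNFs.

The offline optimum in that comparison also copies full images. If copying costs grow with the contents of the image, an offline provider can do much better: VNFs that are never needed together can share a VM and be installed nowhere else. We ask how far the guarantee of [1] can be strengthened to cover this benchmark.

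Two difficulties arise. An installation persists, and a VNF may use a different one of its copies in every slot. A lower bound must therefore defeat all old copies at once, while the optimum uses few. An algorithm, in turn, loses its installations when a VM expires. It must decide together how many VMs to keep, for how long, and which VNFs to put on each.

Write $\Lambda_N=\ln N/\ln\ln N$ for $N\ge16$. Our results assume one common installation fee.

- **Lower bound.** For a suitable fee and sufficiently long reservations, every randomized algorithm has ratio at least $(1-o(1))\Lambda_N$, even with an exact forecast of the coming slot (Theorem 1).
- **Matching algorithm.** A deterministic algorithm has ratio $O(\Lambda_N)$ for all integer demands, prices and durations (Theorem 3).
- **Dependence on image cost.** If a full image costs at most $\kappa$ times the cheapest VM, the worst-case optimal ratio is $\Theta(\min\{1+\kappa,\Lambda_N\})$ (Theorem 4). In this worst-case sense, full images are optimal up to a constant factor exactly when $\kappa=O(\Lambda_N)$.
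- **Leading constant.** If a reservation covers the whole horizon and short-term VMs are no cheaper, the worst-case optimal ratio without an additive term is $(1+o(1))\Lambda_N$ (Theorem 5).

These bounds are asymptotic in $N$. They limit extensions of the purchase guarantee in [1], and make no claim about its flat-fee ratio or its regret analysis.

Sec. II reviews earlier work and Sec. III defines the problem. Sec. IV constructs the hard demands, Sec. V gives the algorithm, and Sec. VI combines the two. Sec. VII concludes. All proofs are in the appendices.

## II. RELATED WORK

Online leasing was introduced by Meyerson [2] as the parking permit problem. With $K$ permit types, Coester and Turoczy [3] show that its deterministic ratio is exactly $K$ and its randomized ratio is $\ln K+\ln\ln K+O(1)$. Wang et al. [4] and de Lima et al. [5] treat multi-unit demand. In these models, as in [1], any leased unit can serve any demand, and a fixed number of contracts gives a constant ratio. Csirik et al. [6] obtain a constant ratio for paging when cache slots, each holding one page, can be bought at a fixed price. We borrow dyadic rounding of leases from [2] and break-even purchasing from ski rental.

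The closest lower bounds concern online recoloring, where conflicting jobs must be kept on different machines. Azar et al. [7] prove a ratio of $\Theta(\log n)$ for bipartite conflicts, and Rajaraman and Wasim [8] add capacities. Patt-Shamir et al. [9] allow extra colors at recoloring cost $D$, and prove lower bounds of $\Omega(\min\{\log n,D\})$ for deterministic and $\Omega(\log D)$ for randomized algorithms. We take from this literature the idea of merging components with randomly aligned colorings. Its arguments charge a job whenever it changes machine, so they do not apply to persistent copies: two copies per job resolve every pairwise request. Lemma 1 supplies the argument for persistent copies.

Static placements that serve every small request set are studied as concentrators [10] and batch codes [11], [12], and related expander designs appear in process flexibility [13]. Our Lemma 4 is the standard random construction. Static lower bounds do not give competitive lower bounds, since they bind the offline optimum too. We know of no earlier competitive analysis of the problem below.

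## III. PROBLEM MODEL

### A. VM Durations and Images

VM types do not interact in [1], so we consider one type, which can host $N\ge16$ VNFs. Launching a VM costs $d\ge0$. A *short-term* VM also costs $\alpha>0$ at the start of each billing cycle of $\tau^s$ slots, and may be renewed at expiry without a new launch. A *long-term* VM costs $B=d+\beta$ in total, where $\beta>0$. It lasts $\tau^l$ slots and cannot be renewed. The least price of a VM that lives for at least $\ell$ slots is the nondecreasing function

$$c(\ell)=\begin{cases}\min\{d+\alpha\lceil \ell/\tau^s\rceil,\ B\},&\ell\le\tau^l,\\ d+\alpha\lceil \ell/\tau^s\rceil,&\ell>\tau^l.\end{cases}$$

A VNF may be installed on a live VM at any time for a fee $g>0$. It stays there until the VM terminates. The *relative image cost* is $Ng/c(1)$. Requiring all images to be full recovers the purchase problem of [1], with deployment fee $d+Ng$.

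### B. Demands and Online Decisions

Before making its decisions for slot $t\in[T]=\{1,\dots,T\}$, the provider learns the number $x_n(t)\in\mathbb Z_{\ge0}$ of instances required of each VNF $n$. This corresponds to an exact forecast in [1]. Let $v(t)=\sum_n x_n(t)$.

The provider must assign to each $n$ exactly $x_n(t)$ live VMs on which $n$ is installed, using each VM at most once. Switching among installed VNFs is free. Later demands and $T$ are unknown.

### C. Competitive Ratio

Let OPT be the minimum offline cost. An algorithm is *$\rho$-competitive* if its expected cost on every fixed demand sequence is at most $\rho\,\mathrm{OPT}+a$, where $a$ does not depend on the sequence. The ratio is *strict* if $a=0$.

## IV. LOWER BOUNDS FOR ONLINE PROVISIONING

### A. The Demand Sequence

Fix integers $b\ge4$ and $\lambda,R\ge1$, and put $k=2b\lambda$ and $n_0=kb^R$. Take a complete $b$-ary tree of height $R$. Each leaf holds $k$ VNFs, colored $1,\dots,k$, so there are $n_0$ VNFs in all.

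Each edge carries an independent uniformly random permutation of $[k]$. The color of a VNF at an ancestor of its leaf is obtained by applying the permutations along the path. A *rainbow set* at a node consists of $k$ VNFs below that node with distinct colors there.

Demand arrives in rounds $j=0,\dots,R$. Round $j$ requests every rainbow set at every node of height $j$, one set per slot. The members of a rainbow set also have distinct colors at the root. An offline provider therefore needs only $k$ VMs, one per root color, and one installation per VNF.

### B. Counting Installations

Let $\mathcal F_j$ be the information in the permutations on edges whose upper end has height at most $j$. A *list process* gives each VNF $p$ sets

$$L_p^0\subseteq\dots\subseteq L_p^R\subseteq[m].$$

The sets $L_p^j$ must be determined by $\mathcal F_j$, and must provide distinct representatives for every rainbow set of round $j$. They model the VMs on which $p$ has been installed by the end of that round.

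**Lemma 1.** *Let $m\ge\lambda$. If a list process satisfies $\mathbb E\sum_p|L_p^R|\le\lambda n_0$, then*

$$h+\ln(2+h)\ge\ln b,\qquad\text{where } h=\frac{\lambda}{R}\ln\frac{em}{\lambda}.\tag{1}$$

The proof is a coding argument. Identifying a VNF among those of its root color takes $R\ln b$ nats, while describing its final list takes at most $Rh$ on average. The list nearly identifies the VNF, because a new random permutation rarely aligns it with another VNF whose old list fits inside the same set. An exponential moment bound makes this hold even though the final list is chosen after the permutations. Appendix A has the details.

### C. Competitive Analysis

An actual algorithm can launch any number of VMs, including cheap short-term ones. The next lemma accounts for both possibilities.

**Lemma 2.** *Let $0<\varepsilon\le1$, $n_0\le N$ and $g=kB/(\varepsilon n_0)$. Suppose that*

$$R\big(\ln b-\ln(2+\ln b)\big)>\lambda\ln\frac{8eb^2\lambda}{\varepsilon^2}.\tag{2}$$

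*For all sufficiently large $\tau^l$, every randomized algorithm has competitive ratio at least $\lambda/(1+\varepsilon)^2$.*

**Theorem 1.** *Fix $\eta\in(0,1)$ and let $N$ be sufficiently large in terms of $\eta$. For all $\alpha,\beta,d,\tau^s$ there is a fee $g$ such that, for all sufficiently large $\tau^l$, no randomized algorithm is $(1-\eta)\Lambda_N$-competitive. This holds even if $x_n(t)\in\{0,1\}$ and $v(t)=O_\eta(\Lambda_N)$.*

Appendix B proves both statements. For fixed $\eta,\alpha,\beta,d,\tau^s$, the construction uses reservations of $N^{O(\Lambda_N)}$ slots. Against deterministic algorithms, $N$ slots suffice for a strict bound of the same order (Appendix C).

**Theorem 2.** *Let $\alpha=\beta$ and $\tau^l\ge N$. For a suitable $g$, every deterministic algorithm has strict ratio $\Omega(\Lambda_N)$ on sequences of at most $N$ slots.*

## V. ONLINE ALGORITHM FOR VM PURCHASE AND VNF INSTALLATION

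We now present SIP (Sparse Image Provisioning). Throughout this section, prices are scaled so that $g=1$.

### A. Purchasing VMs

A *fleet* is a group of VMs launched together. A *pool of width $m$* receives deposits and spends them on fleets of $m$ VMs by two rules.

- Whenever its total deposit reaches a new multiple of $mB$, it launches a long-term fleet.
- Whenever its total deposit reaches a new multiple of $m(d+\alpha)$, it books $\lceil(d+\alpha)/\alpha\rceil$ billing cycles. These are appended to the booked life of its live short-term fleet. If there is none, they start a new one.

The *current* fleets are the live short-term fleet and the most recent live long-term fleet, when these exist.

**Lemma 3.** *A pool spends at most three times its deposits on VMs. Once the deposits made during an interval $I$ reach $2m\,c(|I|)$, the pool has, at every moment in the rest of $I$, a current fleet that lives through the end of $I$.*

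### B. Choosing Images

**Lemma 4.** *For integers $k\ge1$ and $C\ge2$, each pair in $[N]\times[k]$ can be given a list of at most $1+\lceil\log_C(16N)\rceil$ elements of $[Ck]$ so that any $k$ or fewer pairs have distinct representatives.*

Lemmas 3 and 4 are proved in Appendix D. A wider fleet needs fewer copies of each VNF but costs more to keep alive. SIP therefore tries several widths for each size of unserved demand.

Let $G=\max\{2,\lfloor(\ln N)^{1/4}\rfloor\}$, and let $H$ be the least nonnegative integer with $G^{2^H}\ge16N$. A *cell of level $i\in\{0,\dots,H\}$* is a set $D=\{a2^i,\dots,(a+1)2^i-1\}$, where $a\ge0$ is an integer. Define

$$k_D=G^{(a+1)2^i},\qquad m_D=G^{(a+2)2^i},\qquad \delta_i=1+2^{H-i},\qquad\theta_i=(i+1)^2\delta_i .$$

Cell $D$ owns a pool of width $m_D$ and one counter per VNF, initially zero. Its fleets use Lemma 4 with $k=k_D$ and $C=G^{2^i}$, so their lists have size at most $\delta_i$.

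When a fleet receives its $j$-th *ticket* for VNF $n$, it installs $n$ on the VMs in the list of $(n,j)$. It can then serve any demand of total size at most $k_D$ that asks, for each VNF, for no more instances than it has tickets.

### C. The Complete Algorithm

SIP also keeps *base pools* $1,2,\dots$, each of width 1. For a nonzero demand vector $r$, write $|r|=\sum_n r_n$ and $\sigma(r)=\lfloor\log_G|r|\rfloor$.

**Algorithm 1: SIP, in slot $t$**

1. In each base pool $j\le v(t)$, deposit the least amount, possibly zero, that gives it a live VM.
2. Set $r=x(t)$. While $r\ne0$ and some cell containing $\sigma(r)$ is unvisited in this slot, visit such a cell. Each of its live fleets in turn serves, for every $n$, the smaller of $r_n$ and its number of tickets for $n$. The served demand is subtracted from $r$.
3. If $r\ne0$, call the remaining $|r|$ instances *misses*. Serve them on distinct base VMs, installing as needed. Then, for each of the $H+1$ cells $D\ni\sigma(r)$:
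   - deposit $|r|/(H+1)$ in its pool;
   - add $r_n$ to its counter for each $n$. Each time that counter reaches a new multiple of $\theta_i$, where $i$ is the level of $D$, give one ticket for $n$ to each current fleet that has fewer than $k_D$ such tickets.

A cell $D$ is visited only when $|r|<k_D$, so Step 2 is feasible. The lists can be found by exhaustive search; we make no claim about running time.

### D. Competitive Analysis

**Lemma 5.** *The base pools spend at most $18\,\mathrm{OPT}$ on VMs. If the relative image cost is at most $\kappa$, using only base pools with full images is strictly $18(1+\kappa)$-competitive.*

**Lemma 6.** *SIP has at most $\big(288\cdot2^H+36(H+1)^2G^3\big)\mathrm{OPT}$ misses.*

**Theorem 3.** *For all prices, durations and integer demands, SIP is strictly $O(\Lambda_N)$-competitive, with an absolute implied constant.*

The idea is to associate each offline VM with at most two cells per level below the top. Misses that occur before the pool of such a cell becomes long-lived are charged to offline rent. Later misses produce tickets that persist, and are charged to offline installations. The thresholds $\theta_i$ decay fast enough that their sum is $O(\Lambda_N)$. See Appendices E and F.

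## VI. OPTIMAL COMPETITIVE RATIOS

The two directions meet in the following results, proved in Appendix G.

**Theorem 4.** *Let $N\ge16$ and $\kappa>0$. Over all prices and durations with relative image cost at most $\kappa$, the supremum of the optimal competitive ratio is $\Theta(\min\{1+\kappa,\Lambda_N\})$. This holds for deterministic and for randomized algorithms.*

**Theorem 5.** *Restrict the problem to $\alpha\ge\beta$ and $T\le\tau^l$. Over all such prices and durations, the supremum of the optimal strict ratio is $(1+o(1))\Lambda_N$ as $N\to\infty$. This holds for deterministic and for randomized algorithms.*

## VII. CONCLUSION

A constant competitive ratio for VNF provisioning depends on how images are charged. With a common fee per installed VNF, the worst-case ratio is $\Theta(\ln N/\ln\ln N)$, and randomization does not change its order. We have determined the leading constant only in the setting of Theorem 5. The constant in the full two-timescale model, and the effect of unequal installation fees, remain open.

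## APPENDIX A: PROOF OF LEMMA 1

A *class* of height $j$ consists of the VNFs of one color at a node of height $j$. It is the union of $b$ classes of height $j-1$, one from each child node. The classes thus form $k$ complete $b$-ary trees whose leaves are the VNFs.

Say that $S\subseteq[m]$ *catches* a class of height $j$ if the class contains a VNF $p$ with $L_p^j\subseteq S$. At any node, $S$ catches at most $|S|$ classes. Indeed, choosing one such VNF from each caught class gives part of a rainbow set, and its distinct representatives lie in $S$.

For $1\le j\le R$, let $X_j(p,S)$ be the number of siblings of $p$'s height-$(j-1)$ class that $S$ catches. Fix $p$ and $S$. Condition on $\mathcal F_{j-1}$, which determines the caught classes of height $j-1$, and on the permutation on $p$'s own edge from height $j-1$ to height $j$. The $b-1$ siblings are then independent uniform choices among the $k$ classes at their nodes. Hence

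$$\mathbb E\big[e^{X_j(p,S)}\mid\mathcal F_{j-1}\big]\le\Big(1+\frac{(e-1)|S|}{k}\Big)^{b-1}\le e^{|S|/\lambda}.$$

Since $X_j(p,S)$ is determined by $\mathcal F_j$, iterating gives

$$\mathbb E\exp\Big(\sum_jX_j(p,S)-R|S|/\lambda\Big)\le1.\tag{3}$$

Define a probability distribution on the subsets of $[m]$ by $w(S)=(\lambda/m)^{|S|}(1+\lambda/m)^{-m}$. Now let $p$ be uniform and independent of the permutations, and write $L=L_p^R$ and $Y_j=X_j(p,L)$. Since $\mathbb E|L|\le\lambda\le m$,

$$\mathbb E\ln\frac1{w(L)}\le\lambda\ln\frac m\lambda+\lambda=Rh.\tag{4}$$

Multiply (3) by $w(S)$, sum over $S$, and keep only the term $S=L$ inside the expectation. This gives

$$\mathbb E\Big[w(L)\exp\Big(\sum_jY_j-R|L|/\lambda\Big)\Big]\le1.$$

By Jensen's inequality and (4),

$$\mathbb E\sum_jY_j\le Rh+R.\tag{5}$$

Next fix all permutations and one class of height $R$. Draw $S$ from $w$ and walk down from this class. At each step move to a uniformly chosen child caught by $S$, stopping if there is none. If $S=L_p^R$, then $S$ catches every class containing $p$, because lists only grow. So for each $p$ in the starting class, the event that $S=L_p^R$ and the walk ends at $p$ has probability

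$$w(L_p^R)\prod_j\big(1+X_j(p,L_p^R)\big)^{-1}.$$

These $b^R$ events are disjoint. Averaging over classes and permutations gives $\mathbb E\big[w(L)\prod_j(1+Y_j)^{-1}\big]\le b^{-R}$. Two more uses of Jensen's inequality, with (4) and (5), yield

$$R\ln b\le Rh+\mathbb E\sum_j\ln(1+Y_j)\le Rh+R\ln(2+h).\qquad\square$$

## APPENDIX B: PROOFS OF LEMMA 2 AND THEOREM 1

*Proof of Lemma 2.* Put $\Gamma=kn_0g/\varepsilon=k^2B/\varepsilon^2$ and $Q=\lfloor\Gamma/\alpha\rfloor+1$. A *phase* consists of $\tau^l$ empty slots followed by rounds $0,\dots,R$, with fresh permutations. Each round is played $Q$ times before the next begins, and each of these *passes* is preceded by $\tau^s$ empty slots.

The part after the initial gap has length at most $\tau_0=(R+1)Q(\tau^s+n_0^k)$. For $\tau^l\ge\tau_0$, its offline cost is at most

$$kB+n_0g=(1+\varepsilon)n_0g.$$

Fix the algorithm's random choices and all earlier phases. Let $Z$ be its payment during this phase. Because of the initial gap, every long-term VM alive during a round was launched in this phase. Label the long-term VMs of the phase in launch order, and reserve $k$ labels beyond $\lfloor\Gamma/B\rfloor$. Define lists as follows, starting from $L_p^{-1}=\emptyset$.

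- If the payment in this phase through round $j$ is at most $\Gamma$, let $L_p^j$ contain the labels of the long-term VMs on which $p$ has been installed so far.
- Otherwise, let $L_p^j$ be $L_p^{j-1}$ together with the reserved labels.

These lists increase, are determined by $\mathcal F_j$, and lie in $[m]$ for $m=\lfloor2k^2/\varepsilon^2\rfloor$.

They also provide distinct representatives. This is immediate in the second case. In the first, a billing cycle meets at most one pass, and any cycle that meets a pass is paid for in this phase. As $Q\alpha>\Gamma$, some pass of round $j$ has no live short-term VM. That pass serves every rainbow set of the round on long-term VMs.

By Markov's inequality,

$$\frac1{n_0}\mathbb E\sum_p|L_p^R|\le\frac{\mathbb EZ}{n_0g}+k\Pr[Z>\Gamma]\le(1+\varepsilon)\frac{\mathbb EZ}{n_0g}.$$

Suppose the right side is at most $\lambda$, so that Lemma 1 applies. Since $m/\lambda\le8b^2\lambda/\varepsilon^2$, condition (2) gives $h<\ln b-\ln(2+\ln b)$. Then $h+\ln(2+h)<\ln b$, contradicting (1).

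Thus $\mathbb EZ>\lambda n_0g/(1+\varepsilon)$ in every phase. Average over the algorithm's random choices and let the number of phases grow. Any additive constant becomes negligible, and the ratio is at least $\lambda/(1+\varepsilon)^2$. $\square$

*Proof of Theorem 1.* Choose constants $b\ge4$ and $\varepsilon\in(0,1]$ with $\ln(2+\ln b)\le(\eta/4)\ln b$ and $(1+\varepsilon)^{-2}\ge1-\eta/4$. Take $\lambda=\lfloor(1-\eta/2)\Lambda_N\rfloor$ and the largest $R$ with $kb^R\le N$.

Then $R\ln b=(1-o(1))\ln N$. The left side of (2) is at least $(1-\eta/4-o(1))\ln N$, and the right side is at most $(1-\eta/2+o(1))\ln N$. For large $N$, Lemma 2 gives a ratio of at least $(1-\eta/4)\lambda>(1-\eta)\Lambda_N$. Each nonempty slot requests $k=O_\eta(\Lambda_N)$ distinct VNFs. $\square$

## APPENDIX C: PROOF OF THEOREM 2

We may assume $N$ is large. Let $\lambda\ge2$ be the largest integer with $4\lambda^{3\lambda+1}\le N$, so that $\lambda=\Theta(\Lambda_N)$. Set $g=\lambda^2B/N$.

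Suppose the algorithm has so far paid less than $\lambda Ng/2$. Then it has launched fewer than $\lambda^3/2$ VMs, and more than $N/2$ VNFs have each been installed on fewer than $\lambda$ of them. There are at most $\lambda^{3\lambda}$ such sets of VMs, so some $2\lambda$ VNFs share the same set. Request these VNFs, which forces at least $\lambda$ new installations. Repeating this brings the payment to $\lambda Ng/2$ within $N$ slots.

Offline, launch $\lambda^2$ long-term VMs and install each VNF on an independent uniformly random one. This costs $2Ng$. Each request has in expectation $\binom{2\lambda}{2}/\lambda^2<2$ pairs placed on the same VM. It can be served with at most one extra installation per such pair, on VMs otherwise idle in that slot. Enough idle VMs exist because $\lambda^2\ge2\lambda$. Hence $\mathrm{OPT}\le4Ng$, and the ratio is at least $\lambda/8$. $\square$

## APPENDIX D: PROOFS OF LEMMAS 3 AND 4

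*Proof of Lemma 3.* Long-term fleets cost at most the total deposit. Each short-term booking costs at most $m\big(d+\alpha\lceil(d+\alpha)/\alpha\rceil\big)\le2m(d+\alpha)$. This proves the first claim.

If $|I|\le\tau^l$ and $c(|I|)=B$, the stated deposits launch a long-term fleet during $I$. That fleet and every later long-term fleet live through the end of $I$.

Otherwise $c(|I|)=d+\alpha\lceil|I|/\tau^s\rceil$. The number of bookings made during $I$ is at least

$$\Big\lfloor\frac{2c(|I|)}{d+\alpha}\Big\rfloor\ge\frac{c(|I|)}{d+\alpha}.$$

They comprise at least $c(|I|)/\alpha\ge\lceil|I|/\tau^s\rceil$ disjoint cycles, none starting before $I$. The last of these cycles ends no earlier than $I$ does, and it belongs to the live short-term fleet. $\square$

*Proof of Lemma 4.* Let $\delta=1+\lceil\log_C(16N)\rceil\ge2$, and give each pair $\delta$ independent uniform elements of $[Ck]$. For $s\le k$, the probability that some $s$ pairs have all their choices inside some set of size $s$ is at most

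$$\binom{Nk}{s}\binom{Ck}{s}\Big(\frac{s}{Ck}\Big)^{\delta s}\le\Big(e^2NC^{1-\delta}(s/k)^{\delta-2}\Big)^s\le\Big(\frac{e^2}{16}\Big)^s.$$

These bounds sum to less than 1. Some outcome therefore satisfies Hall's condition for all sets of at most $k$ pairs. $\square$

## APPENDIX E: PROOF OF LEMMA 5

We first put the optimum in a form that Appendix F also uses. Discard its VMs that have no installation. If a remaining VM lives for $\ell$ slots, its life meets at most three aligned dyadic intervals of length $2^{\lfloor\log_2\ell\rfloor}$. Replace it by one VM for each of these intervals, holding every VNF it ever held.

This gives a collection of *reference VMs* $u$, with dyadic lives $I_u$ and nonempty images $A_u$, that can serve all demand. With $g=1$,

$$\sum_u\big(c(|I_u|)+|A_u|\big)\le3\,\mathrm{OPT}.\tag{6}$$

Order the reference VMs by decreasing length of life, breaking ties arbitrarily. Let $\mathrm{rk}(u)$ be the number of VMs up to and including $u$ whose lives contain $I_u$. Dyadic intervals are nested or disjoint. So the VMs alive in any slot have ranks $1,2,\dots$ without gaps or repeats, and their lives are nested in that order. In particular, VMs of equal rank have disjoint lives, and the life of a VM of rank at least $j$ lies within the life of a VM of rank $j$.

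Base pool $j$ receives deposits only when $v(t)\ge j$, and then a reference VM $u$ of rank $j$ is alive. By Lemma 3, the pool receives at most $2c(|I_u|)$ during $I_u$. All base pools together thus spend at most $6\sum_uc(|I_u|)\le18\,\mathrm{OPT}$.

For full images, run the base pools with $d+Ng$ in place of $d$. The same argument applies with the price function $c+Ng\le(1+\kappa)c$. $\square$

## APPENDIX F: PROOFS OF LEMMA 6 AND THEOREM 3

*Proof of Lemma 6.* We use the reference VMs of Appendix E.

**Step 1: associating VMs with cells.** Say that $u$ *supports* $D$ if $m_D\le G^3\,\mathrm{rk}(u)$. Call $D$ *maximal for $u$* if $u$ supports $D$, and either $D$ has level $H$ or $u$ does not support the next-level cell containing $D$.

At each level $i<H$, at most two cells are maximal for $u$. Indeed, the index $a$ of such a cell satisfies

$$(a+2)2^i\le3+\log_G\mathrm{rk}(u)<(\lfloor a/2\rfloor+2)2^{i+1}\le(a+4)2^i.$$

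**Step 2: windows.** Let $P_j=\sum_{\mathrm{rk}(u)=j}(c(|I_u|)+1)$. By (6), $\sum_jP_j\le3\,\mathrm{OPT}$.

Set $q_2=q_3=1$. For $z\ge4$, let $q_z$ minimize $P_j$ over $G^{z-4}<j\le G^{z-3}$. These ranges are disjoint, exclude 1, and contain at least $G^{z-3}/2$ integers each. Therefore

$$\sum_{z\ge2}G^zP_{q_z}\le2G^3\sum_jP_j\le6G^3\,\mathrm{OPT}.\tag{7}$$

The *windows* of a cell with $m_D=G^z$ are the lives of the VMs of rank $q_z$. They are disjoint. Every VM that supports $D$ has rank at least $q_z$, so its life lies within a window of $D$.

**Step 3: charging misses.** Consider a slot with final residual $r\ne0$, and put $\sigma=\sigma(r)$. For each cell $D\ni\sigma$, define:

- $K_{D,n}$, the number of tickets for $n$ in the live fleets of $D$ when it was visited;
- $W_{D,n}$, the number of live reference VMs $u$ such that $n\in A_u$ and $D$ is maximal for $u$.

Charge the pair $(D,n)$ the amount

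$$e_{D,n}=\min\{r_n,\ (W_{D,n}-K_{D,n})^+\}.$$

If $r_n>0$, every visited fleet used all its tickets for $n$. Consequently

$$x_n(t)\ge r_n+\sum_{D\ni\sigma}K_{D,n},\qquad K_{D,n}+r_n<k_D\quad\text{for all }D\ni\sigma.\tag{8}$$

Let $f_n$ count the reference VMs that run $n$ in this slot and do not support the level-0 cell $\{\sigma\}$. They have rank below $G^{\sigma-1}$, so $\sum_nf_n\le|r|/2$. Every other reference VM running $n$ has a maximal cell containing $\sigma$. Hence $x_n(t)\le f_n+\sum_{D\ni\sigma}W_{D,n}$.

With (8), this gives $r_n-f_n\le\sum_{D\ni\sigma}(W_{D,n}-K_{D,n})^+$. The inequality is trivial if $r_n=0$, and it remains true when each term is capped at $r_n$. The total charge in the slot is therefore at least $|r|/2$.

**Step 4: charges within a window.** A cell $D$ of level $i$ receives positive charges only within its windows. Fix one window $I$. Call a slot of $I$ *early* if, at its end, the deposits made to $D$ during $I$ are still below $2m_Dc(|I|)$. Call the other slots of $I$ *late*.

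In any slot, the charge to $D$ is at most $|r|$, which is $H+1$ times the deposit it receives. The early charges thus total at most

$$2(H+1)\,m_D\,c(|I|).\tag{9}$$

For the late slots, fix $n$. Let $\mu$ be the smaller of $k_D$ and the number of VMs $u$ such that $I_u\subseteq I$, $n\in A_u$, and $D$ is maximal for $u$. Let $t_1$ be the last late slot with $e_{D,n}>0$, if there is one. In that slot $K_{D,n}<W_{D,n}$, so (8) gives $K_{D,n}<\mu$ and $e_{D,n}\le\mu$.

Suppose the counter of $(D,n)$ reached a multiple of $\theta_i$ in a late slot before $t_1$. Deposits precede tickets, so by Lemma 3 some fleet current at that moment is still alive at $t_1$. That fleet received a ticket, since even at $t_1$ it has fewer than $k_D$ tickets for $n$. This therefore happened at most $\mu-1$ times, and the counter grew by less than $\theta_i\mu$ over those slots.

Each charge is at most the counter's increment in the same slot. So the late charges to $(D,n)$ in $I$ total at most

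$$(\theta_i+1)\mu.\tag{10}$$

**Step 5: summation.** At a level $i<H$, Step 1 and (6) show that the values $\mu$, over all cells, windows and VNFs, sum to at most $2\sum_u|A_u|\le6\,\mathrm{OPT}$. Also

$$\sum_{i<H}(\theta_i+1)\le2\cdot2^H\sum_{i\ge0}(i+1)^22^{-i}=24\cdot2^H.$$

By (10), the late charges below level $H$ total at most $144\cdot2^H\,\mathrm{OPT}$.

At level $H$ we have $\sum_n\mu\le Nk_D\le m_D$ and $\theta_H+1\le3(H+1)^2$. The late charges per window are thus at most $3(H+1)^2m_D$.

For each $z$, at most one cell per level has $m_D=G^z$. By (9) and (7), all early charges and the late charges at level $H$ together are at most

$$3(H+1)^2\sum_{z\ge2}G^zP_{q_z}\le18(H+1)^2G^3\,\mathrm{OPT}.$$

By Step 3, the number of misses is at most twice the total charge. $\square$

*Proof of Theorem 3.* Each miss causes at most one installation on a base VM. It also causes one unit of deposit, which leads to spending of at most 3 by Lemma 3. A pool has at most two current fleets, so the amortized cost of tickets per miss is at most $\sum_i2\delta_i/\theta_i<4$. By Lemmas 5 and 6,

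$$\mathrm{Cost}(\mathrm{SIP})\le\Big(18+8\big(288\cdot2^H+36(H+1)^2G^3\big)\Big)\mathrm{OPT}.$$

Finally, $2^H=O(\log_GN)=O(\Lambda_N)$ and $(H+1)^2G^3=O\big((\ln\ln N)^2(\ln N)^{3/4}\big)=O(\Lambda_N)$. $\square$

## APPENDIX G: PROOFS OF THEOREMS 4 AND 5

*Proof of Theorem 4.* For the upper bound, use whichever of Lemma 5 and Theorem 3 gives the better guarantee.

For the lower bound, take $\alpha=\beta$, $b=4$ and $\varepsilon=1$. Put $\lambda=\lfloor\min\{\kappa/32,\ \gamma\Lambda_N\}\rfloor$ for a sufficiently small absolute constant $\gamma>0$. If $\lambda=0$, the trivial lower bound 1 suffices.

Otherwise $\Lambda_N\ge1/\gamma$, so $N$ is large. Take the largest $R$ with $k4^R\le N$. Since $\ln4-\ln(2+\ln4)>0.16$, the left side of (2) is at least $0.1\ln N$. The right side is $\lambda\ln(128e\lambda)\le\gamma\ln N$. So Lemma 2 gives a ratio of at least $\lambda/4$. The relative image cost in this instance is $Nk/n_0<4k=32\lambda\le\kappa$. $\square$

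*Proof of Theorem 5.* For the lower bound, take $\alpha=\beta$ and use a single phase of Appendix B without its initial gap. It has at most $\tau^l$ slots, and the same argument bounds the strict ratio.

For the upper bound, let $V=\max_tv(t)\ge1$ and $P=\sum_n\max_tx_n(t)$. Every VM costs at least $B$, so $\mathrm{OPT}\ge BV+gP$.

Fix an integer $C\ge2$ and put $\delta=1+\lceil\log_C(16N)\rceil$. Fleet $i\ge0$ consists of $C2^i$ long-term VMs, launched at first use, with the lists of Lemma 4 for $k=2^i$. Regard the pair $(n,j)$ as requested whenever $x_n(t)\ge j$, and number the pairs $1,\dots,P$ in order of first request.

In slot $t$, send the requested pair numbered $a$ to the least $i\ge0$ with

$$2^i\ge\max\{v(t),\ 2ga/B\}.$$

The first time a pair is sent to a fleet, install its VNF on its list there. Each fleet in use receives at most $v(t)\le2^i$ pairs, all in $[N]\times[2^i]$, so this is feasible.

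The *home* of pair $a$ is the least $i\ge0$ with $2^i\ge2ga/B$. Installations at home cost at most $\delta gP$. If pair $a$ uses another fleet $i$, then $2ga/B\le2^{i-1}<V$. At most $B2^{i-2}/g$ pairs do so, and summing over $i$ bounds the cost of these installations by $\delta BV$. All installations thus cost at most $\delta\,\mathrm{OPT}$.

The largest fleet used has $2^i\le2\max\{V,2gP/B\}$. The VMs therefore cost at most $4C\max\{BV,2gP\}\le8C\,\mathrm{OPT}$. Taking $C=\max\{2,\lceil\ln N/(\ln\ln N)^2\rceil\}$ gives a strict ratio of at most $\delta+8C=(1+o(1))\Lambda_N$. $\square$
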